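# ENTROPY AND VARIATION OF IMPLICIT FUNCTIONS FOR A CLASS OF COERCIVE GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

We study the solution $x(w)$ of $0\in T(w,x)$ in a Hilbert space. The maps $T(w,\cdot)$ are defined and uniformly coercive on a common convex set containing the solutions, and the dependence on $w$ is controlled only at each point of this set separately. We bound the metric entropy of the range of $x$ by the Gaussian widths of the data, which extends Sudakov's inequality. For a real parameter, strongly monotone maps and data of uniformly bounded $p$-variation, we show that $x$ has at most $\exp(c\delta^{-2})$ fluctuations of size $\delta$. Examples of growing dimension show that the order $\delta^{-2}$ is optimal for $p>1$, and optimal up to a squared logarithm for $p=1$.

## 1. INTRODUCTION

A basic task of sensitivity analysis is to decide which properties of the data of a problem pass to its solution. For generalized equations the standard results concern continuity, Lipschitz continuity and differentiability. See Robinson [12], Dafermos [5], Dontchev and Rockafellar [6] and, for a recent result in the monotone case, Smulansky, Hoheisel and Nghia [14].

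In [1] Alt and Kolumbán proved an implicit-function theorem for uniformly coercive maps which, unlike that of Dafermos, needs no Lipschitz condition in the unknown. They also showed that the solution of a strongly monotone equation $G(w,x)=0$ is Lipschitz continuous if the functions $G(\cdot,y)$ have a common Lipschitz constant ([1], Corollary 5.2). The proof rests on the estimate

$$\beta\,\|x(w_1)-x(w_2)\|\le\|G(w_1,x(w_2))-G(w_2,x(w_2))\|,\tag{1.1}$$

where $\beta$ is the modulus of strong monotonicity.

Estimate (1.1) transfers any condition imposed on $\sup_y\|G(w_1,y)-G(w_2,y)\|$. A Lipschitz condition has this form, because two suprema commute. A bound on the length of each curve $G(\cdot,y)$, or on the size of each set $G(W,y)$, does not. The distinction is known for superposition operators, where a pointwise bound on the variation does not suffice to preserve bounded variation (Maćkowiak [10]; see also [2]). In time-varying optimization it is customary to take the supremum over $y$ first, or to assume a bound on the length of the solution path (see e.g. [8, 17]).

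We ask what the implicit function of [1] inherits from such pointwise conditions. Let $H$ be a real Hilbert space and $W$ a set, and let $x(w)$ solve

$$0\in T(w,x).\tag{1.2}$$

Suppose, for this introduction, that the maps $T(w,\cdot)$ are single-valued and strongly monotone with modulus 1 on a convex set $K\supset x(W)$. Each hypothesis below is required at every $y\in K$, with the same constant.

- If $T(W,y)$ has Gaussian width at most $V$, then the metric entropy of $x(W)$ at scale $\delta$ is at most $c(V/\delta)^2$.
- If $T(W,y)$ has metric entropy at most $\varepsilon^{-r}$ at every scale $\varepsilon$, and $r\ne2$, then $x(W)$ has entropy $O(\delta^{-\max\{r,2\}})$. This order is optimal.
- If $W\subset\mathbb R$ and $T(\cdot,y)$ has $p$-variation at most $V$, then $x$ has at most $\exp(cp(V/\delta)^2)$ fluctuations of size $\delta$. The power 2 is optimal for every $p\ge1$.

The upper bounds involve neither the dimension of $H$ nor any continuity or boundedness of $T(w,\cdot)$, and optimality is meant among dimension-free bounds. The power 2 is familiar from the complexity of subgradient methods [11], where it comes with a bound for $\|T\|$. The threshold $r=2$ also occurs in the entropy of convex hulls [3]. We know of no earlier estimates of the present kind for implicit functions.

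Section 2 collects definitions and a lemma on partitions. Section 3 contains the upper bounds, for set-valued coercive maps. In Section 4 we apply them to variational inequalities and construct the examples. Section 5 treats equations.

## 2. DEFINITIONS AND PRELIMINARY RESULTS

The letter $c$ denotes positive absolute constants, which may change from line to line. A subscript indicates dependence on a parameter. We first recall the coercivity condition of [1].

**Definition 2.1.** Let $K\subset H$ be convex, and let $T:W\times H\rightsquigarrow H$ have nonempty values on $W\times K$. We call $T$ *uniformly coercive on $K$* if there is a nondecreasing function $\alpha:(0,\infty)\to(0,\infty)$ such that

$$\langle g_1-g_2,y_1-y_2\rangle\ge\alpha(\|y_1-y_2\|)\,\|y_1-y_2\|$$

for all $w\in W$, distinct $y_1,y_2\in K$ and $g_i\in T(w,y_i)$. If $\alpha(t)=\beta t$, we call $T$ *uniformly strongly monotone with modulus $\beta$*.

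On a convex set, coercivity gives strong monotonicity above any fixed scale.

**Lemma 2.2.** Let $T$ be uniformly coercive on $K$, let $\eta>0$, and put $\beta=\alpha(\eta)/(2\eta)$. If $x,y\in K$, $0\in T(w,x)$ and $g\in T(w,y)$, then

$$\langle g,y-x\rangle\ge\beta\,(\|y-x\|^2-\eta^2).$$

*Proof.* Let $d=\|y-x\|$. The left side is nonnegative, so we may assume $d>\eta$. Put $n=\lfloor d/\eta\rfloor\ge d/(2\eta)$. Choose $g_i\in T(w,x+\frac in(y-x))$ with $g_0=0$ and $g_n=g$. Coercivity gives $\langle g_i-g_{i-1},y-x\rangle\ge\alpha(\eta)d$. Summing, we obtain $\langle g,y-x\rangle\ge n\alpha(\eta)d\ge\beta d^2$. □

**Definition 2.3.** For $B\subset H$, let $M(B,\delta)$ be the supremum of the numbers of points of $B$ with mutual distances at least $\delta$. Its logarithm is the *metric entropy* of $B$. For $W\subset\mathbb R$, $g:W\to H$ and $1\le p<\infty$, the *$p$-variation* of $g$ is

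$$\operatorname{var}_p g=\sup_{w_0<\dots<w_n}\Big(\sum_i\|g(w_i)-g(w_{i-1})\|^p\Big)^{1/p}.$$

The *number of fluctuations* $N(g,\delta)$ is the supremum of all $N$ for which there are $s_1<t_1\le s_2<\dots\le s_N<t_N$ in $W$ with $\|g(t_i)-g(s_i)\|\ge\delta$ for all $i$.

These quantities are related by

$$M(g(W),\delta)-1\le N(g,\delta)\le(\operatorname{var}_p g/\delta)^p.\tag{2.1}$$

The *Gaussian width* of a finite set $F\subset H$ is $\gamma(F)=\mathbb E\max_{b\in F}\langle b,\zeta\rangle$, where $\zeta$ is a standard Gaussian vector in the span of $F$. For arbitrary $B\subset H$, $\gamma(B)$ is the supremum over finite subsets. We use the following results of Dudley and Talagrand [15] (see [16], Section 8.1 and Corollary 8.6.3).

**Theorem 2.4.** Let $F\subset H$ be finite and nonempty.

(a) $\gamma(F)\le c\int_0^\infty\sqrt{\log M(F,\varepsilon)}\,d\varepsilon$.

(b) Let $\xi$ be a random vector in $H$ with finitely many values and mean zero. Suppose that $\Pr(\langle b,\xi\rangle\ge t)\le\exp(1-t^2/\lambda^2)$ for all unit vectors $b$ and all $t>0$. Then $\mathbb E\max_{b\in F}\langle b,\xi\rangle\le c\lambda\gamma(F)$.

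For the rest of this section let $W$ be finite and $x:W\to H$. For nonempty $P\subset W$, write $\mathbb E_P$ for the average over $P$, and put

$$m_P=\mathbb E_P\,x,\qquad v_P=\mathbb E_P\|x-m_P\|^2.$$

For a partition $\mathcal Q$ of $P$ put

$$v(\mathcal Q)=\sum_{Q\in\mathcal Q}\frac{|Q|}{|P|}\,v_Q,\qquad h(\mathcal Q)=\sum_{Q\in\mathcal Q}\frac{|Q|}{|P|}\log\frac{|P|}{|Q|}.$$

Fix a family $\mathcal A$ of nonempty subsets of $W$ with $W\in\mathcal A$. A partition is *admissible* if its cells belong to $\mathcal A$.

**Definition 2.5.** Let $\lambda>0$. A set $P\in\mathcal A$ is *$\lambda$-stable* if every admissible partition $\mathcal Q$ of $P$ satisfies

$$\sum_{Q\in\mathcal Q}\frac{|Q|}{|P|}\,\|m_Q-m_P\|^2\le\lambda^2h(\mathcal Q).\tag{2.2}$$

**Lemma 2.6.** Let $A,\rho>0$. Suppose that $v_P\le\rho^2+A\lambda$ for every $\lambda>0$ and every $\lambda$-stable set $P$. Then $W$ has an admissible partition $\mathcal P$ with

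$$v(\mathcal P)\le2\rho^2,\qquad h(\mathcal P)\le8A^2/\rho^2.$$

*Proof.* Let $\mathcal P_\lambda$ minimize $v+\lambda^2h$ among the admissible partitions of $W$. Suppose we replace a cell $P$ by an admissible partition $\mathcal Q$ of $P$. Then $v$ decreases by $|P|/|W|$ times the left side of (2.2), and $\lambda^2h$ increases by $|P|/|W|$ times the right side. Hence all cells of $\mathcal P_\lambda$ are $\lambda$-stable, and

$$v(\mathcal P_\lambda)\le2A\lambda\qquad\text{for }\lambda\ge\lambda_0:=\rho^2/A.$$

For these $\lambda$, minimality also gives

$$h(\mathcal P_\lambda)\le h(\mathcal P_{2\lambda})+\lambda^{-2}v(\mathcal P_{2\lambda})\le h(\mathcal P_{2\lambda})+4A/\lambda.$$

Comparison with the partition $\{W\}$ shows that $h(\mathcal P_\lambda)\le v_W/\lambda^2\to0$ as $\lambda\to\infty$. Summing over $\lambda=2^i\lambda_0$, we find $h(\mathcal P_{\lambda_0})\le8A/\lambda_0$. Take $\mathcal P=\mathcal P_{\lambda_0}$. □

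**Remark.** The functional $v+\lambda^2h$ comes from entropy-constrained quantization [4]. The idea of splitting a measure into well-behaved pieces at a small cost in entropy is also known; see Eldan [7].

## 3. ENTROPY AND VARIATION THEOREMS FOR COERCIVE MAPS

In this section we make the following assumptions.

(C1) $T$ is uniformly coercive on a convex set $K$, with function $\alpha$.

(C2) $x:W\to K$ satisfies $0\in T(w,x(w))$ for all $w\in W$.

A *selection at $y$* is a function $g:W\to H$ with $g(w)\in T(w,y)$ for all $w$.

In place of (1.1) we evaluate the data at an average of solutions. Let $P\subset W$ be finite. Then $m_P\in K$, and for every selection $g$ at $m_P$, Lemma 2.2 gives

$$\beta\,(v_P-\eta^2)\le\mathbb E_P\langle g,m_P-x\rangle,\qquad\beta=\frac{\alpha(\eta)}{2\eta}.\tag{3.1}$$

This inequality involves $T$ at a single point of $K$.

**Theorem 3.1.** Let (C1) and (C2) hold, and let $V,\delta>0$. Suppose that

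(C3) for each $y\in K$ there are a selection $g$ at $y$ and a function $b:W\to H$ such that $\gamma(b(W))\le V$ and $\|g(w)-b(w)\|\le\frac12\alpha(\delta/8)$ for all $w$.

Then

$$\log M(x(W),\delta)\le c\,\Big(\frac V{\alpha(\delta/8)}\Big)^2.$$

In particular, this holds for all $\delta$ if each $y\in K$ has a selection $g$ with $\gamma(g(W))\le V$.

*Proof.* We may assume that $W$ is finite and that the points $x(w)$ have mutual distances at least $\delta$. We must bound $\log|W|$. Let $\mathcal A$ consist of all nonempty subsets of $W$, and put $\eta=\delta/8$.

Let $P$ be $\lambda$-stable, and regard $\xi=m_P-x$ as a random vector on $P$. For a unit vector $e$ and $t>0$, put $Q=\{w\in P:\langle e,\xi(w)\rangle\ge t\}$ and $\pi=|Q|/|P|$. Since $\xi$ has mean zero, $\pi<1$. If $\pi>0$, then $\|m_Q-m_P\|\ge t$, and (2.2) for the partition $\{Q,P\setminus Q\}$ gives

$$\pi t^2\le\lambda^2\Big(\pi\log\frac1\pi+(1-\pi)\log\frac1{1-\pi}\Big)\le\lambda^2\pi\Big(\log\frac1\pi+1\Big).$$

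Thus $\pi\le\exp(1-t^2/\lambda^2)$, and Theorem 2.4(b) applies to $\xi$.

Take $g$ and $b$ from (C3) at $y=m_P$. Since $\|g-b\|\le\beta\eta$, inequality (3.1) yields

$$\beta(v_P-\eta^2)\le\mathbb E_P\max_{b'\in b(P)}\langle b',\xi\rangle+\beta\eta\sqrt{v_P}\le c\lambda V+\tfrac12\beta(\eta^2+v_P).$$

Hence $v_P\le3\eta^2+2c\lambda V/\beta$. Lemma 2.6 with $\rho=2\eta$ provides a partition $\mathcal P$ with

$$v(\mathcal P)\le\delta^2/8,\qquad h(\mathcal P)\le c\,(V/\alpha(\eta))^2.$$

A cell $P$ with at least two elements satisfies

$$v_P=\frac1{2|P|^2}\sum_{w,w'\in P}\|x(w)-x(w')\|^2\ge\frac{\delta^2}4.$$

So at least half of the elements of $W$ form cells by themselves. Therefore $h(\mathcal P)\ge\frac12\log|W|$. □

**Remark.** For $W\subset H$ and $T(w,y)=y-w$, the theorem reduces to Sudakov's inequality $\log M(W,\delta)\le c\gamma(W)^2/\delta^2$ ([16], Section 7.4).

**Corollary 3.2.** Let (C1) and (C2) hold, and let $r,V>0$. Suppose that each $y\in K$ has a selection $g$ with

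$$\log M(g(W),\varepsilon)\le(V/\varepsilon)^r\qquad\text{for all }\varepsilon>0.\tag{3.2}$$

If $t:=V/\alpha(\delta/8)\ge2$, then

$$\log M(x(W),\delta)\le\begin{cases}c_r\,t^2,&r<2,\\ c\,t^2\log^2t,&r=2,\\ c_r\,t^r,&r>2.\end{cases}$$

*Proof.* Let $\varepsilon_0=\frac12\alpha(\delta/8)$. Let $F$ be a maximal subset of $g(W)$ with mutual distances at least $\varepsilon_0$, and let $b(w)$ be a point of $F$ nearest to $g(w)$. Then $\|g-b\|\le\varepsilon_0$. By (3.2), $M(F,\varepsilon)=1$ for $\varepsilon>V(\log2)^{-1/r}$. Theorem 2.4(a) therefore gives

$$\gamma(F)\le c\int_0^{V(\log2)^{-1/r}}\Big(\frac V{\max\{\varepsilon,\varepsilon_0\}}\Big)^{r/2}d\varepsilon.$$

In the three cases this is at most $c_rV$, $cV\log t$ and $c_rVt^{r/2-1}$, respectively. Now apply Theorem 3.1. □

A function with a small range may still oscillate many times. To count fluctuations we use partitions into intervals.

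**Theorem 3.3.** Let (C1) and (C2) hold with $W\subset\mathbb R$, and let $1\le p<\infty$, $V>0$. Suppose that

(C4) each $y\in K$ has a selection $g$ with $\operatorname{var}_p g\le V$.

Then for all $\delta>0$

$$N(x,\delta)\le\exp\Big(1152\,p\,\Big(\frac V{\alpha(\delta/4)}\Big)^2\Big).$$

*Proof.* Take $N\ge1$ fluctuations $(s_i,t_i)$. Composing with the nondecreasing map $2i-1\mapsto s_i$, $2i\mapsto t_i$, we may assume that $W=\{1,\dots,2N\}$ and $\|x(2i)-x(2i-1)\|\ge\delta$. Let $\mathcal A$ consist of the nonempty intervals of $W$, and put $\eta=\delta/4$.

Let $P$ be $\lambda$-stable, and take $g$ from (C4) at $y=m_P$. For $l\ge1$, run through $P$ from left to right, and start a new interval whenever the diameter of $g$ on the current one would exceed $2^{-l}V$. The cuts give nonoverlapping fluctuations of $g$ of size $2^{-l}V$. By (2.1) there are at most $2^{lp}$ of them.

Let $\mathcal Q_l$ be the partition generated by the cuts of levels $1,\dots,l$, and let $\mathcal Q_0=\{P\}$. Then $\mathcal Q_l$ has at most $2^{lp+1}$ cells, and $g$ has diameter at most $2^{-l}V$ on each. Let $g_l$ and $x_l$ be obtained by averaging $g$ and $x$ over these cells. Then $g_0$ is constant, $g_l\to g$, and $\|g_l-g_{l-1}\|\le2^{1-l}V$. By (2.2),

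$$\mathbb E_P\|m_P-x_l\|^2\le\lambda^2(lp+1)\log2.$$

Consequently

$$\begin{aligned}\mathbb E_P\langle g,m_P-x\rangle&=\sum_{l\ge1}\mathbb E_P\langle g_l-g_{l-1},m_P-x_l\rangle\\&\le2V\lambda\sum_{l\ge1}2^{-l}\sqrt{(lp+1)\log2}\\&\le2V\lambda\sqrt{(2p+1)\log2}\le3\sqrt p\,V\lambda,\end{aligned}$$

where we used the concavity of the square root. By (3.1), Lemma 2.6 applies with $\rho=\eta$ and $A=3\sqrt p\,V/\beta$. We obtain a partition $\mathcal P$ into intervals with

$$v(\mathcal P)\le\delta^2/8,\qquad h(\mathcal P)\le288\,p\,(V/\alpha(\eta))^2.$$

A pair $\{2i-1,2i\}$ lying in one cell contributes at least $\delta^2/(4N)$ to $v(\mathcal P)$. Hence at least $N/2$ pairs are cut, and $\mathcal P$ has at least $N/2+1$ cells. At most one cell has more than $N$ elements. Each of the others contributes at least $\frac{\log2N}{2N}$ to $h(\mathcal P)$, by the concavity of $s\log(1/s)$ on $[\frac1{2N},\frac12]$. Thus $h(\mathcal P)\ge\frac14\log2N$. □

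## 4. APPLICATION TO VARIATIONAL INEQUALITIES

Let $C\subset H$ be closed and convex, and let $f:W\times C\to H$. The variational inequality

$$x\in C,\qquad\langle f(w,x),y-x\rangle\ge0\quad\text{for all }y\in C\tag{4.1}$$

is (1.2) with $T=f+\partial\psi_C$, where $\partial\psi_C$ is the normal cone operator. This operator is monotone, and $f(\cdot,y)$ is a selection at each $y\in C$. We thus have the following result.

**Corollary 4.1.** Let $f$ be uniformly coercive on a convex set $K\subset C$, and let $x(w)\in K$ solve (4.1) for each $w$. Then the estimates of Section 3 hold whenever the functions $g=f(\cdot,y)$, $y\in K$, satisfy the corresponding hypotheses.

This covers the local solution given by Theorem 4.2 of [1], with $K$ the intersection of $C$ and a ball.

We now show that the power 2 cannot be lowered. The construction uses two piecewise linear maps.

**Lemma 4.2.** For $u\in\mathbb R^k_+$ and $1\le j\le k$ put

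$$\kappa_j(u)=\sum_{i=j+1}^k\min\{u_i,\;u_j+\dots+u_{i-1}\}.$$

If $u,\bar u\in\mathbb R^k_+$ and $b=u-\bar u$, then

$$\sum_j(\kappa_j(u)-\kappa_j(\bar u))\,b_j\ge\frac12\Big(\sum_jb_j\Big)^2-\sum_jb_j^2.$$

*Proof.* Up to finitely many points, the segment from $\bar u$ to $u$ is a finite union of open pieces on which each affine function $u_i-(u_j+\dots+u_{i-1})$ has constant sign, possibly zero. It suffices to prove the inequality on each piece with the derivative of $\kappa_j$ in direction $b$ in place of the difference, and then to integrate.

Fix a piece and an index $i$. Since the coordinates are nonnegative, there is $a\le i$ such that the minimum equals its first argument for $j<a$ and its second for $a\le j<i$. With $s=b_a+\dots+b_{i-1}$, the terms with index $i$ contribute

$$b_i\sum_{j<a}b_j+\sum_{j=a}^{i-1}b_j(b_j+\dots+b_{i-1})\ge b_i\sum_{j<i}b_j-b_is+\frac{s^2}2\ge b_i\sum_{j<i}b_j-\frac{b_i^2}2.$$

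Summation over $i$ gives the claim. □

Let $E$ be the Euclidean space with orthonormal basis $e_\tau$, indexed by the words $\tau$ in the letters $0,1$ of length $1\le|\tau|\le k$. The *children* of $\tau$ are $\tau0$ and $\tau1$, and words of length $k$ are *leaves*. We write $\theta\preceq\tau$ if $\theta$ is a prefix of $\tau$, equality allowed. A *chain* is a sequence of words, each a child of the preceding one.

**Lemma 4.3.** For $z\in E$ put $\nu_\tau(z)=z_\tau-\max\{z_{\tau0},z_{\tau1}\}$ if $|\tau|<k$, and $\nu_\tau(z)=z_\tau$ if $\tau$ is a leaf. If $b=z-\bar z$, then for every nonempty word $\theta$

$$\sum_{\tau\succeq\theta}(\nu_\tau(z)-\nu_\tau(\bar z))\,b_\tau\ge\tfrac12b_\theta^2.$$

*Proof.* As before, we consider the derivative on a piece of the segment where each maximum is attained by a fixed child. Joining each word to that child splits the words $\tau\succeq\theta$ into disjoint chains ending in leaves. A chain on which $b$ has the values $b_1,\dots,b_n$ contributes

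$$\sum_{i<n}(b_i-b_{i+1})b_i+b_n^2=\tfrac12b_1^2+\tfrac12\sum_{i<n}(b_i-b_{i+1})^2+\tfrac12b_n^2.$$

All contributions are nonnegative, and one of the chains starts at $\theta$. □

**Theorem 4.4.** There is an absolute constant $c_0$ with the following property. For every even $k\ge2$ and every $\delta>0$ there are a polytope $C\subset E$, contained in the closed ball of radius $2\delta$ about $0$, and a Lipschitz map $f:[0,1]\times C\to E$ such that

(i) $f$ is uniformly strongly monotone on $C$ with modulus 1;

(ii) the solution of (4.1) satisfies $M(x([0,1]),\delta)\ge2^{k/2}$;

(iii) $\|f\|\le c_0\delta\sqrt k\log k$, and for all $y\in C$ and $p\ge1$

$$\operatorname{var}_pf(\cdot,y)\le c_0\,\delta\sqrt k\,\min\Big\{\frac p{p-1},\ \log k\Big\}.$$

*Proof.* We first construct an unscaled example. With the convention $y_\emptyset=1$, let

$$C=\{y\in E:\ y\ge0,\ \ y_\tau=y_{\tau0}+y_{\tau1}\text{ for }0\le|\tau|<k\}.$$

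Then $\|y\|\le\sqrt k$ on $C$. For a leaf $\sigma$, let $\sigma_j$ be its prefix of length $j$, and let $\sigma_j'$ be $\sigma_j$ with the last letter changed. For $z\in E$ with $z\ge0$ put

$$\Gamma_\sigma(z)=\sum_{j=1}^k\kappa_j(u)\,e_{\sigma_j'}+2\sum_{\tau\not\preceq\sigma}\nu_\tau(z)\,e_\tau,\qquad u_j=z_{\sigma_j'}.$$

Each word $\tau\not\preceq\sigma$ has exactly one of the words $\sigma_j'$ as a prefix. So Lemmas 4.2 and 4.3 give

$$\langle\Gamma_\sigma(z)-\Gamma_\sigma(\bar z),z-\bar z\rangle\ge\frac12\Big(\sum_j(u_j-\bar u_j)\Big)^2.\tag{4.2}$$

Each $\kappa_j$ has Lipschitz constant at most $k^{3/2}$, and $z\mapsto(\nu_\tau(z))_\tau$ has Lipschitz constant at most 2. Hence $\Gamma_\sigma$ has Lipschitz constant at most $k^2+4\le2k^2$.

Put

$$\beta=\frac1{64k},\qquad\Lambda=64k^5,\qquad\varepsilon=(2k)^{-13}.$$

For $y\in C$ let $z_\tau=\max\{y_\tau-\varepsilon,0\}$. With $\kappa_{k+1}=0$, define

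$$\begin{aligned}\tilde f_\sigma(y)&=\Gamma_\sigma(z)+\Lambda(y-z)+2\beta y,\\ f_\sigma(y)&=-\sum_{j=1}^k(\kappa_j(u)-\kappa_{j+1}(u))\,e_{\sigma_j}+2\sum_{\tau\not\preceq\sigma}\nu_\tau(z)\,e_\tau+\Lambda(y-z)+2\beta y.\end{aligned}$$

Every $d\in C-C$ satisfies $d_{\sigma_j'}=d_{\sigma_{j-1}}-d_{\sigma_j}$, with $d_\emptyset=0$. Summation by parts gives

$$\langle f_\sigma(y),d\rangle=\langle\tilde f_\sigma(y),d\rangle\qquad\text{for all }d\in C-C.\tag{4.3}$$

We identify the leaves, in lexicographic order, with equidistant points from $0$ to $1$, and define $f(w,y)$ by linear interpolation of the values $f_\sigma(y)$. This map is Lipschitz.

*Step 1: monotonicity.* Let $\Delta$ denote the difference of a quantity at two points of $C$. Both $z_\tau$ and $y_\tau-z_\tau$ are nondecreasing functions of $y_\tau$. So $\|\Delta z\|\le\|\Delta y\|$ and $\langle\Delta(y-z),\Delta y\rangle\ge\|\Delta(y-z)\|^2$. By (4.2) and (4.3),

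$$\langle\Delta f_\sigma,\Delta y\rangle\ge-2k^2\|\Delta y\|\,\|\Delta(y-z)\|+\Lambda\|\Delta(y-z)\|^2+2\beta\|\Delta y\|^2\ge\beta\|\Delta y\|^2,$$

because $\Lambda\beta=k^4$. Interpolation preserves this inequality. Since $C$ is compact and $f$ is continuous, (4.1) has a solution [9], and strong monotonicity makes it unique.

*Step 2: the solutions.* Let $y$ be the solution for the leaf $\sigma$, and test (4.1) with $\xi=\sum_je_{\sigma_j}\in C$. The vector $\Gamma_\sigma(z)$ is nonnegative and vanishes on the prefixes of $\sigma$. By (4.2) with $\bar z=0$,

$$\langle\Gamma_\sigma(z),y-\xi\rangle\ge\langle\Gamma_\sigma(z),z\rangle\ge\frac12\Big(\sum_ju_j\Big)^2.$$

Moreover,

$$\Lambda\langle y-z,y-\xi\rangle\ge-\Lambda k\varepsilon\ge-\frac1{128},\qquad2\beta\langle y,y-\xi\rangle\ge-\frac{\beta k}2=-\frac1{128}.$$

By (4.3) the three left sides have a nonpositive sum. Hence $\sum_ju_j\le32^{-1/2}$, and

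$$1-y_\sigma=\sum_jy_{\sigma_j'}\le32^{-1/2}+k\varepsilon<\tfrac14.$$

Thus $y_\tau>3/4$ on the prefixes of $\sigma$, and $y_\tau<1/4$ elsewhere. If two leaves differ in one of their first $k/2$ letters, their solutions differ by at least $1/2$ in at least $k$ coordinates. Therefore

$$M(x([0,1]),\sqrt k/2)\ge2^{k/2}.\tag{4.4}$$

*Step 3: a decomposition.* Fix any $y\in C$. For each word $\tau$, including the empty one, put $\mu_\tau=0$ if $y_\tau\le\varepsilon$. Otherwise put $\mu_\tau=\min\{y_{\tau0},y_{\tau1}\}$ if $|\tau|<k$, and $\mu_\tau=y_\tau$ if $\tau$ is a leaf. With $z_\emptyset=1-\varepsilon$, we have

$$0\le\nu_\tau(z)\le\mu_\tau,\qquad\min\{z_{\tau0},z_{\tau1}\}\le\mu_\tau,\tag{4.5}$$

the second inequality for $|\tau|<k$. Let

$$f^0=2\sum_{\tau\ne\emptyset}\nu_\tau(z)e_\tau+\Lambda(y-z)+2\beta y,$$

which does not depend on $\sigma$. We claim that

$$f_\sigma(y)=f^0+\sum_{\tau\preceq\sigma}d_\tau(\sigma),\qquad\|d_\tau(\sigma)\|\le6\mu_\tau,\tag{4.6}$$

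where the sum includes the empty word, and $d_\tau(\sigma)$ depends only on $\tau$ and on the letter of $\sigma$ following $\tau$, if there is one.

The terms containing $\nu$ contribute $-2\nu_\tau(z)e_\tau$ to $d_\tau$ for $\tau\neq\emptyset$, a vector of norm at most $2\mu_\tau$. For the terms containing $\kappa$, define for $0\le i\le k$ and $t\ge0$

$$R_i(t)=\sum_{j=1}^i\big(\min\{t,u_j+\dots+u_i\}-\min\{t,u_{j+1}+\dots+u_i\}\big)\,e_{\sigma_j}.$$

This function depends on $\sigma$ only through $\sigma_i$. Its coefficients are the lengths of the intersections of $[0,t]$ with consecutive intervals of lengths $u_i,u_{i-1},\dots,u_1$, starting at $0$. Hence $R_i(0)=0$, $R_i$ has Lipschitz constant at most 1, and

$$R_{i+1}(t)=u_{i+1}e_{\sigma_{i+1}}+R_i(t-u_{i+1})\qquad\text{for }t\ge u_{i+1}.\tag{4.7}$$

Write $t_i=z_{\sigma_i}$ and $D_i=R_i(u_{i+1})+R_{i+1}(t_{i+1})-R_i(t_i)$. From the definition of $\kappa_j$ and from $R_0=0$,

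$$\sum_{j=1}^k(\kappa_j(u)-\kappa_{j+1}(u))\,e_{\sigma_j}=\sum_{i=0}^{k-1}R_i(u_{i+1})=\sum_{i=0}^{k-1}D_i-R_k(t_k).$$

Here $\|R_k(t_k)\|\le\mu_\sigma$, and $D_i$ depends only on $\sigma_{i+1}$. Let $\tau=\sigma_i$. The numbers $u_{i+1}$ and $t_{i+1}$ are the values of $z$ at the two children of $\tau$. If $t_{i+1}\le u_{i+1}$, then by (4.5)

$$\|D_i\|\le(t_i-u_{i+1})+t_{i+1}\le2\mu_\tau.$$

If $t_{i+1}>u_{i+1}$, then by (4.7) and (4.5)

$$\|D_i\|\le2u_{i+1}+(t_i-t_{i+1}+u_{i+1})\le4\mu_\tau.$$

This proves (4.6).

*Step 4: the variation.* For $l\ge0$ let $S_l$ be the set of words with $2^{-l-1}<y_\tau\le2^{-l}$. Let $\varphi_l(\sigma)$ be the part of the sum in (4.6) with $\tau\in S_l$. It vanishes if $2^{-l}\le\varepsilon$, so at most $c\log k$ values of $l$ contribute.

A word of $S_l$ has at most one child in $S_l$, and $y$ is nonincreasing along chains. Therefore $S_l$ is a disjoint union of chains, none of whose first words is a prefix of another. The values of $y$ at these first words have sum at most 1. We have $\mu_\tau\le y_\tau$, and $\mu_\tau\le y_\tau-y_{\tau'}$ for either child $\tau'$. So the sum of $\mu_\tau$ along a chain is at most the value of $y$ at its first word. The prefixes of a leaf meet at most one of the chains. Hence

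$$\sum_{\tau\in S_l}\mu_\tau\le1,\qquad\|\varphi_l\|\le6\cdot2^{-l}.$$

The function $d_\tau$, extended by zero, is constant on each of at most two intervals of leaves and vanishes elsewhere. Its 1-variation is thus at most $24\mu_\tau$, and $\operatorname{var}_1\varphi_l\le24$. Linear interpolation preserves both bounds for $\varphi_l$. It follows that

$$\operatorname{var}_p\varphi_l\le(\operatorname{var}_1\varphi_l)^{1/p}\,(2\sup\|\varphi_l\|)^{1-1/p}\le24\cdot2^{-l(1-1/p)}.$$

Summing over the contributing values of $l$, we obtain

$$\operatorname{var}_pf(\cdot,y)\le c\min\{p/(p-1),\ \log k\}.$$

We also have $\sum_\tau\nu_\tau(z)\le c\log k$ and $\Lambda\|y-z\|\le\Lambda\sqrt{k\varepsilon}\le1$. Thus $\|f\|\le\|f^0\|+12\le c\log k$.

Finally put $a=2\delta/\sqrt k$. Replace $C$ by $aC$ and $f$ by $(w,y)\mapsto(a/\beta)f(w,y/a)$. Since $a/\beta=128\,\delta\sqrt k$, properties (i)–(iii) follow from Step 1, (4.4) and Step 4. □

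**Remark.** Let $t=V/\delta$ be large, and choose $k$ as large as the requirement $\operatorname{var}_pf(\cdot,y)\le V$ allows in (iii). By (ii) and (2.1), both $\log M(x([0,1]),\delta)$ and $\log N(x,\delta)$ are at least

$$c_p\,t^2\quad(p>1),\qquad c\,t^2/\log^2t\quad(p=1).$$

So for strongly monotone maps Theorem 3.3 has the right order when $p>1$.

For $0<r\le2$ we have $\log(1+s^2)\le(2/r)s^r$. By (2.1), the example with $p=2$ therefore satisfies (3.2) with $V$ replaced by $(2/r)^{1/r}V$. Hence Corollary 3.2 has the right order for $r<2$. For $r>2$ this follows from the map $T(w,y)=y-w$. In the two cases $p=1$ and $r=2$ our upper and lower bounds differ by the factor $\log^2t$, and we do not know the exact order.

All scales can be combined in a single problem.

**Corollary 4.5.** There are a compact convex set $C\subset\ell_2$ and a continuous map $f:[0,1]\times C\to\ell_2$, uniformly strongly monotone with modulus 1, such that $\operatorname{var}_1f(\cdot,y)\le1$ for all $y\in C$, while the solution of (4.1) satisfies

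$$\lim_{\delta\to0}\frac{\log\log M(x([0,1]),\delta)}{\log(1/\delta)}=\lim_{\delta\to0}\frac{\log\log N(x,\delta)}{\log(1/\delta)}=2.$$

In particular, $\operatorname{var}_qx=\infty$ for every $q<\infty$.

*Proof.* Take $E_n,C_n,f_n,x_n$ from Theorem 4.4 with $k=4^n$ and $\delta_n=a\,n^{-3}2^{-n}$. Choose $a>0$ so small that the numbers $c_0\delta_n2^n\log4^n$ have sum at most 1. In the Hilbert sum of the spaces $E_n$, put

$$C=\prod_nC_n,\qquad f(w,y)=(f_n(w,y_n))_n.$$

The set $C$ is compact and convex. By (iii) the series defining $f$ converges uniformly, and $\operatorname{var}_1f(\cdot,y)\le1$. Strong monotonicity holds componentwise, and $x=(x_n)_n$.

For $\delta_{n+1}<\delta\le\delta_n$, property (ii) gives $\log M(x([0,1]),\delta)\ge\frac12\,4^n\log2$. Also $\log(1/\delta)=n\log2+O(\log n)$. Together with (2.1) and Corollary 4.1, this gives both limits. The last statement follows from (2.1). □

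## 5. APPLICATION TO SINGLE-VALUED EQUATIONS

We return to the equation

$$G(w,x)=0,\tag{5.1}$$

to which Section 3 applies with $g=G(\cdot,y)$. In the following case the parameter set may be noncompact, so that a Lipschitz estimate gives no bound for the entropy.

**Corollary 5.1.** Let $W$ be the unit ball of a Hilbert space. Let $G(w,y)=G_0(y)+B(y)w$ be uniformly coercive on a convex set $K$, and let $x(w)\in K$ solve (5.1) for each $w$. Suppose that each $B(y)$, $y\in K$, is a linear operator of Hilbert–Schmidt norm at most $V$. Then $x(W)$ is relatively compact, and

$$\log M(x(W),\delta)\le c\,(V/\alpha(\delta/8))^2\qquad\text{for all }\delta>0.$$

*Proof.* If $\zeta$ is a standard Gaussian vector in a finite-dimensional subspace of $H$, then $\mathbb E\sup_w\langle G(w,y),\zeta\rangle=\mathbb E\|B(y)^*\zeta\|\le V$. So $\gamma(G(W,y))\le V$, and Theorem 3.1 applies. □

The lower bounds of Theorem 4.4 do not depend on the presence of a constraint. We remove it by means of Robinson's normal map [13].

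**Theorem 5.2.** For every even $k\ge2$ and every $\delta>0$ there is a Lipschitz map $G:[0,1]\times E\to E$, uniformly strongly monotone on $E$ with modulus 1, such that

$$\operatorname{var}_pG(\cdot,y)\le4c_0\,\delta\sqrt k\,\min\Big\{\frac p{p-1},\ \log k\Big\}\qquad\text{for all }y\in E,\ p\ge1,$$

and the solution $\hat x$ of (5.1) satisfies $M(\hat x([0,1]),\delta)\ge2^{k/2}$.

*Proof.* Take $C,f,x$ from Theorem 4.4. Let $L$ be a Lipschitz constant of $f$, put $\mu=(1+L^2)/2$, and let $P_C$ be the metric projection onto $C$. Define

$$G(w,y)=4\,\big[f(w,P_Cy)+\mu\,(y-P_Cy)\big].$$

The bound for the variation follows from (iii). For $y_1,y_2\in E$ put $a=P_Cy_1-P_Cy_2$ and $b=y_1-y_2-a$. Then $\langle a,b\rangle\ge0$, and hence

$$\begin{aligned}\langle G(w,y_1)-G(w,y_2),y_1-y_2\rangle&\ge4\big(\|a\|^2-L\|a\|\,\|b\|+\mu\|b\|^2\big)\\&\ge2\big(\|a\|^2+\|b\|^2\big)\ge\|y_1-y_2\|^2.\end{aligned}$$

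By (4.1), the point $\hat x(w)=x(w)-\mu^{-1}f(w,x(w))$ satisfies $P_C\hat x(w)=x(w)$. It therefore solves (5.1). Since $P_C$ is nonexpansive, the bound for $M$ follows from (ii). □
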